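# Too Many Groups to Search: Bracketed Fair Linear Classification Is Easy for Three Groups and PPAD-Complete for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

SearchFair (Lohaus et al., 2020) makes a classifier fair to two groups by bisecting the weight of a convex fairness penalty. We determine for how many groups such a guarantee can be met efficiently by a linear classifier. We assume an explicitly given population and a *bracket*: each fairness gap changes sign across the box of penalty weights, and all penalized solutions have hinge risk at most $\varepsilon<1$. An exactly fair linear classifier of risk at most $\varepsilon$ then exists. For three groups, we find one with the same risk bound and arbitrarily small gaps in polynomial time. For four groups and any fixed $\varepsilon\le0.01$, the problem is PPAD-complete. It is hard to find any linear classifier, with or without an intercept, with error at most $0.49$ and gaps at most $c\varepsilon$, for an absolute constant $c>0$. These worst-case instances have exponentially fine structure, which is unavoidable for a fixed number of groups. When the number of groups grows, inverse polynomial scales suffice.

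## 1. Introduction

A classifier satisfies *demographic parity* when it accepts the same fraction of every group. For a binary sensitive attribute, this is one equation. For age bands, or for two binary attributes taken together, it is a system of equations.

Lohaus et al. (2020) solve the single equation with a method called SearchFair. They add a convex relaxation of the fairness gap to the training objective, with weight $\lambda$, and prove that the true gap of the minimizer is continuous in $\lambda$. If the gap has opposite signs at the two ends of an interval, a fair classifier exists and bisection finds it. The output is a single deterministic model from the original class.

**Motivation: existence need not come with an algorithm.** The existence argument extends to any number of groups, with the Poincaré–Miranda theorem in place of the intermediate value theorem. Bisection does not extend: locating a root of a general map of the square takes a number of evaluations exponential in the number of digits (Hirsch et al., 1989; Hollender et al., 2023). This does not settle the learning problem. A learner needs a fair and accurate classifier, and it need not obtain one by tuning weights. It could combine several solutions, change the relaxation, or use an unrelated method. We ask when the hypotheses of SearchFair suffice for *some* efficient learner of linear classifiers.

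**Contributions.** Under the multi-group version of these hypotheses (Definition 1), the limit is three groups, unless PPAD is solvable in polynomial time.

- For four groups, it is PPAD-hard to find any linear classifier with error at most $0.49$ that meets a small constant fairness tolerance (Theorem 1). Yet an exactly fair one with error at most $0.01$ is guaranteed to exist.
- When the number of groups is part of the input, this holds even if all Lipschitz constants are polynomially bounded (Theorem 2).
- For three groups, a weighted average of two penalized solutions meets any given tolerance, and we find it in polynomial time (Theorem 3).

**Earlier work.** Woodworth et al. (2017) show, under an average-case assumption, that learning an accurate linear predictor whose sign is non-discriminatory is hard already for two groups. They do not assume a bracket, which is what makes SearchFair efficient. Agarwal et al. (2018) and Cotter et al. (2019) handle many constraints by returning randomized classifiers. The latter motivate their solution concept by the PPAD-hardness of equilibria in general games. Hardness of an equilibrium leaves open whether some other classifier is fair and accurate, whereas our lower bound covers every linear output. Hollender et al. (2023) find two-dimensional roots efficiently under a monotonicity assumption. Our algorithm needs no monotonicity, because it may leave the family of minimizers.

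Several of our tools are known. Gärtner et al. (2012) showed that SVM regularization paths can have exponential complexity. Simulating a circuit by penalties with geometrically decreasing weights is in the spirit of Fearnley et al. (2024). Averaging over shifted copies of a circuit is due to Daskalakis et al. (2009) and Chen et al. (2009). Gap reductions to counting satisfied linear inequalities go back to Amaldi & Kann (1995).

## 2. Problem Setting

Examples $(x,s,y)$ are drawn from a population $\mathcal D$ on $\mathbb R^d\times\{0,\dots,k\}\times\{-1,1\}$, so there are $k+1$ groups. The linear classifier $(w,b)$ *accepts* $x$, that is, predicts $1$, when $\langle w,x\rangle+b>0$. We write $w$ for $(w,0)$ and $a_+=\max(a,0)$. The hinge risk $L(w)=\mathbb E(1-y\langle w,x\rangle)_+$ is convex and bounds the error of $w$.

**Demographic parity.** For $j=1,\dots,k$, let
$$\mathrm{DDP}_j=\mathbb P[\text{accept}\mid s=j]-\mathbb P[\text{accept}\mid s=0].$$
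A classifier is *$\tau$-fair* if $\|\mathrm{DDP}\|_\infty\le\tau$.

**The penalized problem.** We take the loss, relaxation and regularizer from the experiments of Lohaus et al. (2020), with one weight per gap. Let $\widehat{\mathbb E}$ denote averages over a training set. The hinge relaxation of Wu et al. (2019) is
$$R_j(w)=\widehat{\mathbb E}\big[(1+\langle w,x\rangle)_+\mid s=j\big]+\widehat{\mathbb E}\big[(1-\langle w,x\rangle)_+\mid s=0\big]-1.$$
For $\beta>0$ and $\lambda\in[0,1]^k$, let
$$w(\lambda)=\arg\min_w\ \widehat{\mathbb E}(1-y\langle w,x\rangle)_++\sum_{j=1}^k\lambda_jR_j(w)+\beta\|w\|^2.\tag{1}$$

**Definition 1 (Bracket).** *Let $\varepsilon<1$. An instance is $\varepsilon$-bracketed if, for all $\lambda\in[0,1]^k$ and all $j$:*

(i) *$\mathrm{DDP}_j(w(\lambda))>0$ when $\lambda_j=0$, and $\mathrm{DDP}_j(w(\lambda))<0$ when $\lambda_j=1$;*

(ii) *$L(w(\lambda))\le\varepsilon$.*

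For $k=1$, condition (i) is the hypothesis of Corollary 1 of Lohaus et al. (2020), on their default interval. Condition (ii) sets an accuracy target. Without one, a constant classifier would be a solution.

**The computational problem.** An instance consists of $\beta$, the training set and the population, with every group present in both. The population is a finite mixture of uniform distributions on balls. Each ball has a group, a label, and a rational center, radius and mass. Thus the features are bounded and have densities, and estimation plays no role in the lower bound.

The problem $\mathrm{FairLinear}(k,\varepsilon,\tau)$ is: given an $\varepsilon$-bracketed instance, find a $\tau$-fair $w$ with $L(w)\le\varepsilon$. PPAD is the class of search problems that captures Brouwer fixed points and Nash equilibria (Papadimitriou, 1994). We call our promise problem PPAD-complete if it reduces to a problem in PPAD, and a PPAD-complete problem reduces to it through bracketed instances.

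Let $B\ge1$ bound all feature norms, let $r_{\min}$ be the smallest radius, and set
$$H=\max\left\{\frac{kB}{\beta},\ \frac{(k+1)B^2d}{(1-\varepsilon)r_{\min}}\right\},\qquad \mathrm{dis}(w,w')=\sum_{j=0}^k\mathbb P[w\text{ and }w'\text{ disagree}\mid s=j].$$
Note that $\log H$ is polynomial in the input size. All proofs are in the supplementary.

**Lemma 1 (Regularity).** *We have $\|w(\lambda)-w(\lambda')\|\le H\|\lambda-\lambda'\|_\infty$. If $L(w)\le\varepsilon$, then*
$$\|\mathrm{DDP}(w)-\mathrm{DDP}(w')\|_\infty\le\mathrm{dis}(w,w')\le H\|w-w'\|.$$

**Proposition 1 (Existence).** *On an $\varepsilon$-bracketed instance, some $w(\lambda)$ is exactly fair. So is some randomized mixture of the $2^k$ classifiers with $\lambda\in\{0,1\}^k$. For fixed $\tau>0$, $\mathrm{FairLinear}$ reduces to a problem in PPAD, even when $k$ is part of the input.*

## 3. When a Bracket Is Not Enough

**Theorem 1 (Hardness for four groups).** *There is an absolute constant $c>0$ with the following property. Fix $k\ge3$ and rational $\varepsilon\in(0,0.01]$ and $\beta\in(0,1/4]$. Given an $\varepsilon$-bracketed instance, it is PPAD-hard to find a linear classifier $(w,b)$ that is $c\varepsilon$-fair and has error at most $0.49$. In particular, $\mathrm{FairLinear}(k,\varepsilon,c\varepsilon)$ is PPAD-complete.*

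*The hard instances have equiprobable groups and features of norm at most $2$. They remain bracketed, with probability at least $0.99$, if the training set is replaced by an i.i.d. sample of sufficiently large polynomial size.*

**The tolerance has the right order.** The unconstrained classifier $w(0)$ and the fair $w(\lambda)$ of Proposition 1 both have error at most $\varepsilon$. They therefore disagree with probability at most $2\varepsilon$. With four equiprobable groups, $w(0)$ is already $8\varepsilon$-fair. Unless PPAD is easy, no efficient learner of accurate linear classifiers improves this worst-case guarantee by more than a constant factor.

**Idea of the construction.** We design a population on which the coordinates of $w(\lambda)$ evaluate a circuit with input close to $\lambda$. The first two gaps report a two-dimensional Brouwer map. This alone gives no lower bound, since a learner can write down a vector that does not follow the circuit.

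The third gap audits the vector. When the first two gaps are small, the third is too negative unless the vector also contains a probabilistically checkable proof of a Brouwer solution. The minimizers of (1) make the first two gaps small only when $\lambda$ is near such a solution. There the circuit can compute the proof, so the bracket holds. Any other fair and accurate linear classifier must also contain a proof, from which we decode a solution.

**The role of small scales.** By Lemma 1, a grid of $O(H^2/\tau)^k$ weights contains a $\tau$-fair solution. For fixed $k$, hard instances must therefore have superpolynomial $H$, and ours use exponentially small balls. With many groups, this is no longer needed.

**Theorem 2 (Hardness with polynomial Lipschitz constants).** *Fix $\varepsilon$ and $\beta$ as in Theorem 1, and let $k$ be part of the input. On $\varepsilon$-bracketed instances with $H\le\mathrm{poly}(k)$, it is PPAD-hard to find a linear classifier $(w,b)$ that is $10^{-4}\varepsilon$-fair and has error at most $0.49$.*

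## 4. Guaranteed Fairness for Three Groups

The number of groups in Theorem 1 cannot be reduced.

**Theorem 3 (An algorithm for three groups).** *Let $k=2$, $\tau\in(0,1)$ and $T=\lceil\log_2(10H^2/\tau)\rceil$. On an $\varepsilon$-bracketed instance, Algorithm 1 returns a $\tau$-fair classifier*
$$w=(1-\theta)\,w(0)+\theta\,w(\lambda),\qquad \theta\in[0,1],\quad\lambda\in\partial[0,1]^2,$$
*with $L(w)\le\varepsilon$. It solves Problem (1) at most $T+4$ times, and it estimates $\mathrm{DDP}$ and $\mathrm{dis}$ at most $O(T^2/\tau)$ times, to accuracy $\tau/100$. Its running time is polynomial in the input size and $1/\tau$.*

Call the segment from $w(0)$ to $w(\lambda)$ the *spoke* of $\lambda$. Along a spoke, the decision for each individual changes at most once. The fairness vector therefore has bounded variation on a spoke, however much it oscillates as a function of $\lambda$. This lets us compute winding numbers cheaply and bisect the boundary of the square. With four groups, the boundary is a surface, and Theorem 1 hides a Brouwer problem in it.

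## 5. Conclusion

A bracket guarantees a fair and accurate linear classifier for any number of groups. It yields an efficient algorithm for two groups, by Lohaus et al. (2020), and for three, by Theorem 3. From four groups on, it yields none unless PPAD is easy. The lower bound is a worst-case statement about a single linear model, and its constant $c$ comes from the PCP theorem. For any fixed number of groups, randomization removes the obstacle by Proposition 1.

---

Section A of this supplementary describes the algorithm for three groups. Section B contains the proofs.

## A. A Bisection over Spokes

All estimates have additive error at most $\tau/100$ in each coordinate, and each is computed once and stored.

To *test* $w$, we compute an estimate $\widetilde\Phi(w)$ of $\Phi(w):=\mathrm{DDP}(w)$. If $\|\widetilde\Phi(w)\|_\infty\le0.9\tau$, the whole algorithm stops and returns $w$.

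To *scan* a spoke, we recursively halve every piece $[p,q]$ whose estimated $\mathrm{dis}(p,q)$ exceeds $\tau/4$, and we test all endpoints.

Orient the boundary of $[0,1]^2$ counterclockwise. For an interval $I$ from $\lambda$ to $\lambda'$ within one side, the *loop of $I$* follows the spoke of $\lambda$, then the curve $w(I)$, then the spoke of $\lambda'$ back to $w(0)$. Let $\mathrm{wind}(I)$ be the winding number about the origin of the image of this loop under $\Phi$.

**Algorithm 1** Bisection over spokes

1. Solve (1) at the four corners and scan their spokes.
2. Choose a side $I$ with $\mathrm{wind}(I)\ne0$.
3. Repeat $T$ times: solve (1) at the midpoint of $I$, scan its spoke, and replace $I$ by a half with nonzero winding number.

Section B.2 shows that these steps can be carried out and that some test succeeds.

## B. Proofs

### B.1. Proofs of Lemma 1 and Proposition 1

Let $x$ be uniform in a ball of radius $r$ in $\mathbb R^d$, and let $u$ be a unit vector. The density of $\langle u,x\rangle$ is symmetric and unimodal. It is at most $d/(2r)$, because the ball contains the double cone over its equatorial section. Hence, for all $a_0\in\mathbb R$ and $a\ge0$,
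$$\mathbb P\big[|\langle u,x\rangle-a_0|\le a\big]\le ad/r.\tag{2}$$

*Proof of Lemma 1.* Let $J$ and $J'$ be the objectives for $\lambda$ and $\lambda'$, with minimizers $w$ and $w'$. Each $R_j$ is $2B$-Lipschitz, so strong convexity gives
$$2\beta\|w-w'\|^2\le(J'-J)(w)-(J'-J)(w')\le2Bk\|\lambda-\lambda'\|_\infty\|w-w'\|.$$
This proves the first claim.

Now let $L(w)\le\varepsilon$. Since $L(w)\ge1-B\|w\|$, we have $\|w\|\ge(1-\varepsilon)/B$. If $w$ and $w'$ disagree on $x$, then $|\langle w,x\rangle|\le B\|w-w'\|$. Applying (2) to each ball bounds $\mathrm{dis}$. The bound on $\mathrm{DDP}$ follows from its definition. ∎

We use two computational facts. For rational $\lambda$, the vector $w(\lambda)$ can be computed exactly in polynomial time (Kozlov et al., 1980). Also, $\mathrm{DDP}$ and $\mathrm{dis}$ can be computed to error $\zeta$ in time polynomial in the input size and $1/\zeta$. Indeed, projecting each ball onto a plane reduces them to integrals of an explicit density over a disc cut by at most two lines.

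*Proof of Proposition 1.* The map $\lambda\mapsto\mathrm{DDP}(w(\lambda))$ is continuous by Lemma 1. Its $j$-th coordinate has opposite signs on the two $j$-th faces, so it has a zero by the Poincaré–Miranda theorem.

Its values at the corners meet every open orthant. No linear functional is positive on all of them, so their convex hull contains $0$. This gives the mixture.

For the reduction, take the standard triangulation of a grid of mesh $h\le\tau/(2H^2)$. At each vertex $\lambda$, compute an estimate $G(\lambda)\in[-1,1]^k$ of $\mathrm{DDP}(w(\lambda))$ with error at most $\tau/2$. Replace $G_j$ by $\max(G_j,0)$ if $\lambda_j=0$, and by $\min(G_j,0)$ if $\lambda_j=1$. On a bracketed instance, this does not increase the error.

After linear interpolation, $\lambda\mapsto\lambda+hG(\lambda)$ maps the cube to itself. Finding a fixed point of such a map is in PPAD (Papadimitriou, 1994). At a fixed point, $G(\lambda)=0$, so $\|\mathrm{DDP}(w(\lambda))\|_\infty\le\tau/2+H^2h\le\tau$. ∎

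### B.2. Proof of Theorem 3

By convexity, $L\le\varepsilon$ on every spoke. So any returned vector has the stated properties.

**Cost of a scan.** For each $x$, the score $\langle w,x\rangle$ is affine along a spoke, so the decision changes at most once. Hence $\mathrm{dis}$ is additive over consecutive pieces, with total at most $3$. A piece is halved only if its true $\mathrm{dis}$ exceeds $0.24\tau$. Thus at most $13/\tau$ pieces are halved at each depth.

A spoke has length at most $H$. At depth $T$, every piece therefore has $\mathrm{dis}\le H^22^{-T}\le\tau/10$ and is not halved. A scan uses $O(T/\tau)$ estimates, which gives the stated counts.

Suppose from now on that no test succeeds.

**Scanned spokes avoid the origin.** A final piece $[p,q]$ has $\mathrm{dis}(p,q)\le0.26\tau$. Some coordinate of $\widetilde\Phi(p)$ exceeds $0.9\tau$ in absolute value. On the whole piece, that coordinate of $\Phi$ has the same sign and absolute value at least $0.63\tau$. In particular, $\Phi$ maps the piece into a known open coordinate half-plane. By the bracket, the same holds for $w(I)$ whenever $I$ lies within a side.

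**Winding numbers are computable.** For a tested point $p$, let $e(p)$ be the signed angle from $\Phi(p)$ to $\widetilde\Phi(p)$. Then $|e(p)|<0.02$.

Consider a path between tested points $p$ and $q$ whose image lies in a known open coordinate half-plane. Measure arguments in $(-\pi,\pi)$ from the inward normal of that half-plane. The change of argument of $\Phi$ along the path is
$$\arg\widetilde\Phi(q)-\arg\widetilde\Phi(p)-e(q)+e(p).$$
The loop of $I$ is a concatenation of such paths, and the terms $e(\cdot)$ cancel around it. So the estimates determine the integer $\mathrm{wind}(I)$.

**The bisection can continue.** Shared spokes cancel, so $\mathrm{wind}$ is additive when an interval is halved. For the same reason, its sum over the four sides is the winding number of $\Phi(w(\lambda))$ along $\partial[0,1]^2$. By the bracket, the straight-line homotopy from this map to $\lambda\mapsto(\frac12-\lambda_1,\frac12-\lambda_2)$ avoids $0$. The sum is therefore nonzero, and every choice in Algorithm 1 is possible.

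**Contradiction.** The last interval $I$ has length $2^{-T}$. Each point $(1-\theta)w(0)+\theta w(\lambda)$ with $(\theta,\lambda)\in[0,1]\times I$ is within $H2^{-T}$ of a scanned spoke. By Lemma 1, it satisfies $\|\Phi\|_\infty\ge0.63\tau-0.1\tau>0$. These points fill the loop of $I$, so $\mathrm{wind}(I)=0$. This is a contradiction. ∎

### B.3. Simulating a Circuit

A *circuit* has a constant coordinate $z_0=1$, inputs $z_1,\dots,z_k$, and $m\ge1$ gates $z_{k+i}=(\ell_i(z))_+$. Each $\ell_i$ is a rational linear form in the earlier coordinates. Let $d=k+m+1$, and let $z(t)\in\mathbb R^d$ be the evaluation on input $t$.

A *probe* is a rational linear form on $\mathbb R^d$. We identify forms with their coefficient vectors, and constants with multiples of $z_0$. Given nonempty lists of probes $V_1,\dots,V_k$, with repetitions allowed, define
$$F_j^-(z)=\text{fraction of }v\in V_j\text{ with }v(z)\ge1,\qquad F_j^+(z)=\text{fraction of }v\in V_j\text{ with }v(z)>-1.$$

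**Lemma 2 (Simulation).** *Fix rational $\varepsilon\in(0,0.01]$, $\beta\in(0,1/4]$ and $\rho\in(0,1/20]$, and let $\gamma=\varepsilon/500$. From a circuit and lists of probes, one can construct in polynomial time an instance with equiprobable groups and features of norm at most $2$ such that the following hold.*

(a) *For every $\lambda\in[0,1]^k$, we have $L(w(\lambda))\le\varepsilon$, and there is a $t$ with $\|t-\lambda\|_\infty\le0.1$ such that, for all $j$,*
$$F_j^-(z(t))-\rho\ \le\ \tfrac12+\mathrm{DDP}_j(w(\lambda))/\gamma\ \le\ F_j^+(z(t))+\rho.$$

(b) *From any $\rho\gamma$-fair $(w,b)$ with error at most $0.49$, one can compute in polynomial time a $z\in\mathbb R^d$ with $z_0=1$ such that*
$$F_j^+(z)\ge\tfrac12-2\rho\ \text{ for all }j,\qquad F_j^-(z)\le\tfrac12+2\rho\ \text{ for all }j<k.$$

*Both statements also hold, with probability at least $0.99$, for an i.i.d. training set of sufficiently large polynomial size. If $m=1$ and all coefficients are at most $\mathrm{poly}(k)$ in absolute value, then $H\le\mathrm{poly}(k)$.*

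The vector $z$ in (b) need not be an evaluation of the circuit.

*Proof.* **Parameters.** Associate with gate $i$ the three forms
$$4(\ell_i-z_{k+i}),\qquad z_{k+i},\qquad -z_{k+i}.$$
Let $A$ be an integer bound on the $\ell_1$ norms of these $3m$ forms. Set
$$K=24A,\qquad\alpha=\frac1{100k},\qquad\mu=\frac{\beta\rho\gamma}{100(k+1)},\qquad\kappa=\frac{\mu^2}{100(k+1)\,m\,(AK)^m}.$$
Let $S$ be the diagonal matrix with entry $1$ at coordinate $0$, entries $2\beta/\mu$ at the inputs, and entries $1/\kappa$ at the gates. Weights $w$ will represent the values $Sw$.

Let $V_0=(z_0,-z_0)$. Let $U$ be an integer bound on $\|Sv\|$ over $V_0,\dots,V_k$, and let $B_0=\lceil\sqrt{(1+2k)/\beta}\,\rceil$. Define $r$, $\delta$ and $\delta'$ by
$$\sqrt{2B_0^3r}=\min\Big\{\frac\varepsilon8,\frac1{2U}\Big\},\qquad\delta=\frac r{2U},\qquad\delta'=\frac{\delta r}{400\,d\,B_0}.$$
All parameters have polynomial bit length. Under the last hypothesis of the lemma, $r$ and $\delta'$ are at least $1/\mathrm{poly}(k)$, which will give the bound on $H$.

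**The population.** Start with the following balls.

| Part | Group | Center | Radius | Label | Mass within the group |
|---|---|---|---|---|---|
| Anchors | every group | $\pm e_0$ | $r$ | $\pm1$ | $(1-\gamma-\mu)/2$ each |
| Inputs | $j\ge1$ | $-e_j$ | $r$ | both | $\mu/2$ per label |
| Gates | $0$ | $e_0-\kappa K^{-i}S\varphi$, for each form $\varphi$ of gate $i$ | $r$ | $1$ | $\mu/(3m)$ each |
| Probes | every group $s$ | $\delta Sv$, for $v\in V_s$ | $\delta'$ | $1$ | $\gamma/\lvert V_s\rvert$ each |

In each group, move mass $200\gamma$ from one anchor ball to a *sentinel*, which is the image of that ball under $x\mapsto\delta'x$. Use the positive anchor in group $k$ and the negative anchor in all other groups. The sentinels will control the intercept. Each anchor keeps mass at least $0.495$ within its group. Since $\|\kappa K^{-i}S\varphi\|\le1/24$, all features have norm at most $2$.

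Call a training set *representative* if its points come from these balls and each ball's empirical mass is within a factor $1\pm\alpha$ of its true mass. Fractions within a group are then correct up to a factor $1\pm3\alpha$. All masses are at least inverse polynomial. So repeating the centers gives a representative set of polynomial size. By Chernoff bounds, so does an i.i.d. sample, with probability at least $0.99$. Fix any representative set.

**Acceptance rates.** Fix a classifier $(w,b)$. Let $a_s$ be its acceptance rate on the probes of group $s$. Let $p_\pm$ be its rates on the two anchors, and $p'_\pm$ its rates on the two kinds of sentinel. Subtracting the group rates gives
$$\mathrm{DDP}_j=\gamma(a_j-a_0)+E_j+200\gamma\,\mathbb I_{j=k}\big[(p'_+-p'_-)-(p_+-p_-)\big],\tag{3}$$
where $E_j$ comes from the inputs and gates, and $|E_j|\le\mu\le\rho\gamma$.

**A reference problem.** Fix $\lambda$. Move the training points of the probes and sentinels to the origin, and all other training points to their centers. Each point moves by at most $r$. Let $w^\circ$ minimize the resulting objective $J^\circ$.

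Each gate center $x$ contributes a multiple of $(1-\langle w,x\rangle)_+$ to $J^\circ$, through the loss and through every $R_j$. These multiples lie in an interval $[\omega,2\omega]$ with $\omega\ge\mu/(4m(k+1))$, and they sum to at most $2(k+1)\mu$. We locate $w^\circ$ by varying one coordinate at a time.

*The constant coordinate.* The gates contribute slope at most $4(k+1)\mu\le\beta/25$ in absolute value. For $w_0>1$, the anchors contribute nonnegative slope and the regularizer contributes more than $2\beta$. So the total slope is positive there.

For $0<w_0<1$, the anchors contribute at most $-0.98$ through the loss. Under the true masses, their slope in $R_j$ is $0$ for $j<k$ and $-400\gamma$ for $j=k$. Under the empirical masses it is thus at most $6\alpha$. The total slope is at most $-0.98+6k\alpha+2\beta+\beta/25<0$. By convexity, $w_0^\circ=1$.

*The inputs.* Write $z=Sw$. For $|w_j|<1$, the slope in $w_j$ has four parts:

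- the regularizer contributes $2\beta w_j=\mu z_j$;
- the input points contribute $-\lambda_j\mu$ through $R_j$, up to an error of $3\alpha\mu$;
- their two labels cancel in the loss, up to $\alpha\mu$;
- the gates contribute at most $\kappa/\mu\le\alpha\mu$ in absolute value.

So the slope is within $5\alpha\mu\le\mu/20$ of $\mu(z_j-\lambda_j)$. The points $z_j=\lambda_j\pm0.1$ satisfy $|w_j|<1$, and the slopes there have opposite signs. Hence $t_j:=(Sw^\circ)_j$ satisfies $|t_j-\lambda_j|\le0.1$.

*The gates.* We show by induction that $z=Sw^\circ$ equals $z(t)$. Suppose that the gates before gate $i$ are correct, so that $\ell:=\ell_i(z)$ satisfies $|\ell|\le2A^m$. Write $\xi=z_{k+i}$. Since $w^\circ_0=1$, gate $i$ contributes
$$\kappa K^{-i}\big[4\omega_1(\ell-\xi)_++\omega_2\,\xi_++\omega_3(-\xi)_+\big],\qquad\omega_1,\omega_2,\omega_3\in[\omega,2\omega].$$
If $\xi\ne\ell_+$, moving $\xi$ toward $\ell_+$ decreases this at rate at least $\omega\kappa K^{-i}$. The later gates increase at rate at most
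$$\sum_{l>i}6\omega A\kappa K^{-l}\le\omega\kappa K^{-i}/2.$$
The regularizer term $\beta\kappa^2\xi^2$ increases only if $0\le\xi<\ell_+$. It then does so at rate at most $\kappa^2A^m<\omega\kappa K^{-m}/2$. No other term depends on $\xi$. So $J^\circ$ would decrease, and therefore $\xi=\ell_+$.

**Proof of (a).** Let $w=w(\lambda)$. Comparison with the zero vector shows that $\|w\|,\|w^\circ\|\le B_0$. On this ball, the true and reference objectives differ by at most $(1+2k)rB_0$. Strong convexity gives
$$\beta\|w-w^\circ\|^2\le J^\circ(w)-J^\circ(w^\circ)\le2(1+2k)rB_0\le2\beta B_0^3r.$$
Thus $\|w-w^\circ\|\le\min\{\varepsilon/8,\,1/(2U)\}$.

On the moved population, $w^\circ$ has hinge loss $0$ on the anchors, $1$ on the probes and sentinels, and at most $2$ elsewhere. Hence
$$L(w)\le201\gamma+2\mu+2\|w-w^\circ\|+rB_0\le\varepsilon.$$

For $x$ in the ball of a probe $v$,
$$\big|\langle w,x\rangle-\delta\,v(z(t))\big|\le\delta U\|w-w^\circ\|+\delta'B_0<\delta.$$
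Therefore $a_0=\frac12$ and $F_j^-(z(t))\le a_j\le F_j^+(z(t))$. Since $b=0$, we have $p'_\pm=p_\pm$. Now (3) gives (a).

**Proof of (b).** The error is at least $0.495(1-p_++p_-)$, so $p_+-p_-\ge0.01$. This forces $w_0>0$. For $x$ uniform in the ball of radius $r$ about the origin, let
$$Q(a)=\mathbb P\big[|a+\langle w,x\rangle|<w_0\big].$$
Then $p_+-p_-=Q(b)$ and $p'_+-p'_-=Q(b/\delta')$. From $Q(b)\ge0.01$ and (2), we get $\|w\|\le100\,d\,w_0/r$.

By symmetry and unimodality, $Q(a)$ is nonincreasing in $|a|$. So the last term of (3) is never positive. If $|b|\ge2\delta'\|w\|$, then $Q(b/\delta')=0$, and (3) gives
$$\mathrm{DDP}_k\le\gamma+\rho\gamma-2\gamma<-\rho\gamma.$$
This contradicts fairness, so $|b|<2\delta'\|w\|$.

Let $z=Sw/w_0$. For $x$ in the ball of a probe $v$,
$$\big|\langle w,x\rangle+b-\delta w_0\,v(z)\big|\le3\delta'\|w\|<\delta w_0.$$
Again $a_0=\frac12$ and $F_j^-(z)\le a_j\le F_j^+(z)$. By (3) and fairness, $a_j\ge\frac12-2\rho$ for all $j$, and $a_j\le\frac12+2\rho$ for $j<k$. ∎

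### B.4. Proof of Theorem 1

We use two known results.

**Fact 1 (Chen & Deng, 2009).** *The following problem is PPAD-complete. Let $N\ge2$ be a power of two. A Boolean circuit colors $\{0,\dots,N-1\}^2$ with colors $0,1,2$. A boundary point $p$ has color $1$ if $p_1=0$, color $2$ if $p_2=0<p_1$, and color $0$ otherwise. Find a trichromatic unit square.*

**Fact 2 (PCP theorem with witnesses).** *There is a rational $\eta\in(0,1)$ such that any Boolean circuit $\Gamma$ can be mapped in polynomial time to a 3-CNF formula $\psi$ with two properties. From an input accepted by $\Gamma$, one can compute a satisfying assignment in polynomial time. From an assignment satisfying more than a $1-\eta$ fraction of the clauses, one can compute an accepted input in polynomial time.*

Fact 2 is the standard consequence of PCPs of proximity (Ben-Sasson et al., 2006; see Chen & Williams, 2019, for the 3-CNF form with an efficient prover). These turn a circuit into a formula in its input bits and some proof bits. Accepted inputs extend efficiently to satisfying assignments. Inputs at a fixed relative distance from all accepted ones violate a constant fraction of the clauses, whatever the proof. Apply this to the circuit that accepts the encodings of inputs accepted by $\Gamma$, under an efficiently decodable code (Spielman, 1996). Decoding then recovers an accepted input.

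Take an instance of Fact 1. Let $\Gamma$ recognize its trichromatic squares, and let $\psi$ be the resulting formula, with $C$ clauses. Set
$$g=\frac\eta{28},\qquad P=\frac{22}{28},\qquad\rho=\frac g{200},\qquad M=\lceil8/g\rceil\ge60.$$

**Extending the coloring.** Give a point of $\mathbb Z^2$ outside the grid color $*$ if both coordinates are negative, color $1$ if only $p_1$ is negative, color $2$ if only $p_2$ is negative, and color $0$ otherwise. By the boundary conditions, a unit square that is not contained in the grid has all its colors in $\{*,1,2\}$, in $\{0,1\}$, or in $\{0,2\}$. The same holds for every square of the grid that is not trichromatic.

Assign vectors to the colors:
$$*\mapsto(1,1),\qquad1\mapsto(2,-1),\qquad2\mapsto(-1,2),\qquad0\mapsto(-1,-1).$$
On the convex hulls of the three sets of colors, respectively, the coordinate sum is at least $1$, the second coordinate is $-1$, and the first coordinate is $-1$. So all points of these hulls have sup-norm at least $\frac12$.

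**The circuit.** For $t\in[-0.1,1.1]^k$, let
$$q=10N(t_1,t_2)-(5N,5N),\qquad q^i=q+(i/M,\,i/M)\quad(0\le i<M).$$
Call $i$ *good* if both coordinates of $q^i$ have fractional part at most $1-1/M$. At most two indices are not good.

For good $i$, the circuit can compute the bits of $\lfloor q^i\rfloor+(8N,8N)$. Indeed, let $a\in[0,2^n)$ have fractional part at most $1-1/M$. Its leading bit equals $M(a-2^{n-1})+1$ clipped to $[0,1]$. We subtract this bit times $2^{n-1}$ and repeat. Clipping and Boolean operations each need a constant number of gates.

Copy $i$ then runs a Boolean circuit on these bits and produces three kinds of output.

- It outputs the color vector of $\lfloor q^i\rfloor$, clipped to $[-1,2]^2$.
- If $\lfloor q^i\rfloor$ is a vertex of a trichromatic square, it takes the first such square and computes a satisfying assignment of $\psi$. Otherwise it takes the all-false assignment. For each variable $\nu$, it outputs $X^i_\nu=4$ for true and $X^i_\nu=-4$ for false.
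- Each clause is a disjunction of seven mutually exclusive conjunctions of three literals. For each of these $7C$ conjunctions $D$, it outputs $Y^i_D=2$ if $D$ holds and $Y^i_D=-6$ otherwise.

The circuit has polynomial size, and every output is a linear form in $z$. Let $u=(u_1,u_2)$ be the average of the $M$ color outputs.

Every $\lfloor q^i\rfloor$ is a vertex of the unit square with lower left corner $\lfloor q\rfloor$. The copies that are not good change each coordinate of $u$ by at most $6/M\le0.1$. So the following hold at $z=z(t)$.

(U1) If that square is not trichromatic, then $\|u\|_\infty\ge0.4$.

(U2) For $j=1,2$, we have $u_j\ge0.9$ if $t_j\le0.1$, and $u_j\le-0.9$ if $t_j\ge0.9$.

**Proof probes.** Consider a copy $i$ and a conjunction $D$. Let $Z_1,Z_2,Z_3$ be the forms of its literals, where $\nu$ has the form $X^i_\nu$ and $\neg\nu$ has the form $-X^i_\nu$. Create four probes:
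$$Y^i_D-1,\qquad Z_h-Y^i_D-1\quad(h=1,2,3).$$
Each copy has $28C$ proof probes. They have two properties.

(P1) If a copy outputs a satisfying assignment as specified, then at least $22C$ of its probes are at least $1$. Indeed, the last three probes of every conjunction are at least $1$, and so is the first probe of each of the $C$ true conjunctions.

(P2) Let $z$ be any vector with $z_0=1$. Suppose that the assignment "$\nu$ is true iff $X^i_\nu(z)>0$" satisfies $C'$ clauses. Then at most $21C+C'$ probes of copy $i$ exceed $-1$. Indeed, if all four probes of $D$ exceed $-1$, then $Z_h>Y^i_D>0$ for each $h$, so $D$ holds.

**The lists.** Let $V_j=(10u_j)$ for $j=1,2$, and $V_j=(5-10z_j)$ for $j>3$. Using repetitions, let $V_3$ have the following composition.

| Probes | Fraction of $V_3$ |
|---|---|
| the four *size probes* $\pm20u_1-5$ and $\pm20u_2-5$ | $1/20$ each |
| the proof probes of all copies, equally weighted | $1/20$ in total |
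| the *switch* $5-10z_3$ | $\sigma=\frac12-\frac1{20}\big(P-\frac g2\big)$ |
| the constant $-1$ | $\frac34-\sigma$ |

Apply Lemma 2 to this circuit and these lists.

**The instance is bracketed.** Lemma 2(a) gives the bound on the risk. For $j\ne3$, the sign conditions follow from Lemma 2(a), from (U2) and from the definition of $V_j$.

If $\lambda_3=1$, the switch is at most $-4$. So $F_3^+\le\frac14$ and $\mathrm{DDP}_3<0$.

If $\lambda_3=0$, the switch is at least $4$, and there are two cases. If the square at $\lfloor q\rfloor$ is not trichromatic, then by (U1) some size probe is at least $3$. If it is trichromatic, every good copy outputs a satisfying assignment. By (P1), a fraction at least $P-2/M\ge P-g/4$ of the proof probes is then at least $1$. In both cases,
$$F_3^-\ge\sigma+\frac{P-g/4}{20}=\frac12+\frac g{80}>\frac12+\rho,$$
so $\mathrm{DDP}_3>0$.

**Every fair and accurate classifier yields a solution.** Let $(w,b)$ be $\rho\gamma$-fair with error at most $0.49$, and take $z$ from Lemma 2(b). Since $k\ge3$, both inequalities of Lemma 2(b) apply to $j=1,2$. They give $|10u_j(z)|<1$, so every size probe is below $-1$.

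Let $P'$ be the fraction of proof probes that exceed $-1$ at $z$. Then
$$\frac12-2\rho\le F_3^+(z)\le\sigma+\frac{P'}{20},$$
which gives $P'\ge P-g/2-g/5>P-g$. So some copy has more than $(22-\eta)C$ probes above $-1$. By (P2), its assignment satisfies more than $(1-\eta)C$ clauses. We find this copy by trying all $M$, and Fact 2 returns a trichromatic square.

This proves hardness with $c=\rho/500$. A solution of $\mathrm{FairLinear}(k,\varepsilon,c\varepsilon)$ has error at most $\varepsilon\le0.49$, so completeness follows from Proposition 1. The remaining claims are part of Lemma 2. ∎

### B.5. Proof of Theorem 2

We reduce from Pure-Circuit, which is PPAD-complete (Deligkas et al., 2022, Theorem 2.1). An instance is a set of nodes, each of which is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ that satisfy two kinds of gates.

- A NOR gate outputs $1$ if both inputs are $0$, and it outputs $0$ if some input is $1$.
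- A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.

Number the nodes $1,\dots,k-1$. Use a circuit with a single dummy gate, and let $X_j=3z_j-1$. If $j$ is the output of a NOR gate with inputs $i$ and $i'$, let $\Psi_j=\frac12-X_i-X_{i'}$. If $j$ is the first or second output of a PURIFY gate with input $i$, let $\Psi_j=X_i-\frac14$ or $\Psi_j=X_i-\frac34$, respectively. Set
$$V_j=\big(-100X_j,\ \ 100(1-X_j),\ \ 100\Psi_j\big)\quad(j<k),\qquad V_k=(5-10z_k).$$
Apply Lemma 2 with $\rho=1/20$. Then $\rho\gamma=10^{-4}\varepsilon$ and $H\le\mathrm{poly}(k)$.

**The instance is bracketed.** Let $j<k$. If $t_j\le0.1$, the first two probes of $V_j$ are at least $1$, so $F_j^-\ge\frac23$. If $t_j\ge0.9$, both are at most $-1$, so $F_j^+\le\frac13$. The single probe of $V_k$ behaves in the same way. Lemma 2(a) gives the bracket.

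**Decoding.** Take $z$ from Lemma 2(b). For $j<k$, we have $F_j^-(z)\le0.6$ and $F_j^+(z)\ge0.4$. So at most one probe of $V_j$ is at least $1$, and at most one is at most $-1$. It follows that
$$-0.01<X_j<1.01,\qquad\Psi_j\ge0.01\ \Rightarrow\ X_j>0.99,\qquad\Psi_j\le-0.01\ \Rightarrow\ X_j<0.01.$$
Assign $0$ to node $j$ if $X_j<0.01$, assign $1$ if $X_j>0.99$, and assign $\bot$ otherwise.

At a NOR gate, two inputs $0$ give $\Psi_j>0.48$, and an input $1$ gives $\Psi_j<-0.48$. So the gate is satisfied.

At a PURIFY gate, input $0$ makes both forms less than $-0.24$, and input $1$ makes both greater than $0.24$. For an arbitrary input $i$, the first output is $1$ if $X_i\ge\frac12$, and otherwise the second output is $0$. So every gate is satisfied. ∎
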